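\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Gr}{{\mathbf G}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\Ho}{{\mathbf H}_0}
\newcommand{\dl}{\,d\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Exact observation sets]{Exact observation sets for the duality
method in multivariate prediction theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
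\maketitle

\noindent
{\bf Abstract.}
Let $W$ be a positive definite $q\times q$-matrix function on the dual of a
discrete abelian group, with $W$ and $W^{-1}$ integrable. By a theorem of
{\sc M.~Frank} and {\sc L.~Klotz}, the prediction error matrix for $W$ and an
observation set $S$ is the inverse of the one for $W^{-1}$ and the
complementary set, provided that $S$ has a property which they call exactness.
We show that exactness is also necessary if this is to hold for all $q$ and
$W$. We determine all exact sets among the semilinear subsets of $\Z^d$, and
among the subsets of $\Z$ whose two tails are defined by residue classes and
by arcs of one irrational rotation. In particular, Beatty sets are exact.
Subsets of $\Z$ of positive entropy are not exact, and for the quarter-plane
the duality fails even for $q=1$.

\section{{\bf Introduction}}

The idea of solving a prediction problem for a spectral density $w$ by passing
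to $w^{-1}$ was developed by {\sc T.~Nakazi} \cite{N} and by
{\sc A.~G.~Miamee} and {\sc M.~Pourahmadi} \cite{MiP}. {\sc M.~Frank} and
{\sc L.~Klotz} \cite{FK} carried it over to $q$-variate processes on a
discrete abelian group $\Gr$ whose density $W$ has an integrable inverse. Let
$\Delta_S(W)$ be the error matrix for predicting the value at $0$ from the
values on $S\subseteq\Gr\setminus\{0\}$, and let
$S^c=\Gr\setminus(S\cup\{0\})$. The form in which the duality is used is
\begin{equation}\label{dual}
   \Delta_S(W)=\Delta_{S^c}(W^{-1})^{-1}.
\end{equation}
However, the main theorem of that paper, \cite[Thm.~3.2]{FK}, involves an
annihilator in place of the closed span of the characters from $S^c$. The set
$S$ is called exact if these two spaces agree for all $q$ and $W$. Exactness
is proved in \cite{FK} for finite sets, for cofinite sets, and for finite
modifications of a half-line in $\Z$. The general case is left there as a
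problem.

Partial answers for $q=1$ are contained in \cite{MiP,Mi}. The scalar form of
(\ref{dual}) is often quoted as a general principle, see
\cite[(1.5)]{KPI} and cf.~\cite{C,CMiP,U}, although it is observed in
\cite{FK} that \cite{C,CMiP} appear to identify the two spaces without proof.
{\sc L.~Klotz} and {\sc C.~M\"adler} \cite{KM} later removed the assumption on
$W^{-1}$, but their dual problem is again posed on the annihilator. We know of
no earlier classification of exact sets.

In this paper we decide for which $S$ the formula (\ref{dual}) holds for all
$q$ and $W$, when $S$ ranges over the semilinear subsets of $\Z^d$. These are
the Boolean combinations of rational half-spaces and periodic sets. They
include half-planes, quarter-planes, strips, periodic patterns and their
finite modifications. The answer, Theorem \ref{main}, is that $S$ must be
\emph{stratified}: it must be monotone, with respect to a single order, on the
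pieces cut out by finitely many cosets of nested subgroups. Equivalently, $S$
must avoid two explicit patterns.

The general results are in Section three. There we characterize exactness
without reference to weights, show that it is equivalent to the validity of
(\ref{dual}) for all $q$ and $W$, and prove that stratified sets are exact.
We also show that exactness passes to limits of translates. Section four
contains the classification of semilinear sets. In Section five we classify
the exact subsets of $\Z$ whose tails are defined by residue classes and arcs
of one irrational rotation, and we prove that every exact subset of $\Z$ has
entropy zero. In Section six we show that for the quarter-plane the quotient
of the two sides of (\ref{dual}) is unbounded even for $q=1$. We do not obtain
a combinatorial description of arbitrary exact sets.

\section{{\bf Preliminaries}}

Let $\lambda$ be the Haar probability measure on the dual group of $\Gr$, and
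let $e_x$ be the character given by $x\in\Gr$. We write $\N=\{1,2,\dots\}$,
$\N_0=\N\cup\{0\}$ and $\T=\R/\Z$. Vectors of ${\mathbb C}^q$ are rows,
$|\cdot|$ is the euclidean norm, and $\Tr$ is the ordinary trace. The
\emph{spectrum} of an integrable function is the support of its Fourier
transform. Polynomial means trigonometric polynomial. Each $f\in L^1$ is an
$L^1$-limit of polynomials whose spectra lie in that of $f$.

A \emph{weight} is an a.e.\ positive definite $q\times q$-matrix function $W$
with $W,W^{-1}\in L^1$. The Hilbert space $L^2(W)$ of
${\mathbb C}^q$-valued functions, with
$\langle F,F'\rangle=\int FWF'^*\dl$, is continuously embedded in $L^1$. (The
module used in \cite{FK} consists of the matrices with rows in this space.)
For $S\subseteq\Gr$ let $\cL(S)$ be the closed subspace of all functions with
spectrum in $S$, and let $\cM(S)$ be the closure of the polynomials in
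$\cL(S)$. If $0\notin S$, the Hermitian matrix $\Delta_S=\Delta_S(W)$ is
defined by
\[
   \xi\Delta_S\xi^*=\dist(\xi,\cM(S))^2,\qquad \xi\in{\mathbb C}^q .
\]
A tilde marks the same objects for $W^{-1}$. Formula (3.3) of
\cite[Thm.~3.2]{FK}, applied to $(W,S)$ and to $(W^{-1},S^c)$, says that
\begin{equation}\label{FK}
  \xi\Delta_S^{-1}\xi^*=\dist(\xi,\tilde\cL(S^c))^2,\qquad
  \xi\tilde\Delta_{S^c}^{-1}\xi^*=\dist(\xi,\cL(S))^2 ,
\end{equation}
the distances being taken in $L^2(W^{-1})$ and $L^2(W)$, respectively.

The spaces $L^2(W)$ and $L^2(W^{-1})$ are dual to each other under
$\int FG^*\dl$. The annihilators of $\cM(S)$ and $\tilde\cM(\Gr\setminus S)$
are $\tilde\cL(\Gr\setminus S)$ and $\cL(S)$. Hence each of the equalities
$\cM(S)=\cL(S)$ and $\tilde\cM(\Gr\setminus S)=\tilde\cL(\Gr\setminus S)$ is
equivalent to
\begin{equation}\label{orth}
  \int FG^*\dl=0,\qquad F\in\cL(S),\ G\in\tilde\cL(\Gr\setminus S).
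\end{equation}
The set $S\subseteq\Gr$ is \emph{exact} ($\Gr$-exact in \cite{FK}) if this
holds for all $q$ and all weights.

For a subgroup $H\subseteq\Gr$ let $E_H$ denote averaging over the translates
by the annihilator $H^\perp$. The function $E_Hb$ is defined whenever
$E_H|b|<\infty$ a.e. On $L^1$ the operator $E_H$ is the projection onto the
functions with spectrum in $H$.

An \emph{order} is a translation invariant total order. Given an ordered
subgroup $K\subseteq\Gr$, let $\Ho^p$ be the closure in $L^p$ of the
polynomials with spectrum in $\{x\in K:x>0\}$. Multiplication is continuous
from $L^1\times L^1$ to $L^{1/2}$. Therefore
\begin{equation}\label{prod}
   f\bar g\in\Ho^{1/2}
\end{equation}
if $f,g\in L^1$ and $x-y$ is a positive element of $K$ for all $x$ in the
spectrum of $f$ and $y$ in that of $g$. We also need the outer functions of
{\sc H.~Helson} and {\sc D.~Lowdenslager} \cite{HL}, \cite[Ch.~8]{R}: if
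$H\subseteq K$ is a subgroup and $\omega\le0$ is integrable and
$H^\perp$-invariant, there is a function $\phi$ with spectrum in
$\{x\in H:x\ge0\}$ such that $|\phi|={\rm e}^\omega$ and
$\int\phi\dl=\exp\int\omega\dl$.

Finally, we use Fej\'er's lemma: if $\Gr=\Z^d$, $v\ne0$, $f\in L^1$, and $B$
is a bounded Borel function on the unit circle, then $\int fB(e_{nv})\dl$
tends to the product of the means of $f$ and $B$ as $n\to\infty$.

\section{{\bf Duality relations and exactness}}

We call $(F,G)$ an \emph{$S$-pair} if $F$ and $G$ are integrable functions
with values in the same ${\mathbb C}^q$, the spectrum of $F$ lies in $S$, and
that of $G$ lies in $\Gr\setminus S$.

\begin{theorem}\label{crit}
For $S\subseteq\Gr$ the following conditions are equivalent.
\begin{itemize}
\item[(i)] $S$ is exact.
\item[(ii)] $\int FG^*\dl=0$ for every $S$-pair with $FG^*\in L^1$.
\end{itemize}
If $0\notin S$, they are also equivalent to
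\begin{itemize}
\item[(iii)] {\rm(\ref{dual})} holds for all $q$ and all weights $W$.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (ii) implies (\ref{orth}), hence (i). Conversely, let $(F,G)$ be as
in (ii). Put $A=I+F^*F$, $B=I+G^*G$, $C=(A^{1/2}BA^{1/2})^{1/2}$, and let
$W=A^{-1/2}CA^{-1/2}$ be the geometric mean of $A^{-1}$ and $B$. Then
\[
  \Tr(AW)=\Tr(BW^{-1})=\Tr C\le(q\Tr AB)^{1/2},
\]
and $\Tr AB=q+|F|^2+|G|^2+|FG^*|^2$. Thus $\Tr W+FWF^*$ and
$\Tr W^{-1}+GW^{-1}G^*$ are integrable. So $W$ is a weight, $F\in\cL(S)$ and
$G\in\tilde\cL(\Gr\setminus S)$, and (i) gives $\int FG^*\dl=0$.

Let $0\notin S$. By (\ref{FK}), formula (\ref{dual}) means that every constant
has the same distance from $\cM(S)$ and from $\cL(S)$. Hence (i) implies
(iii). Suppose that $\cM(S)\ne\cL(S)$ for some $W$. The functions $Y$ with
bounded $YWY^*$ are dense in $L^2(W)$. So there is a $Y$ with $YWY^*\le1$
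whose projections onto $\cM(S)$ and $\cL(S)$ have norms $m<l$. For
$0<\eps<1$ the matrix function
\[
   W_\eps=\begin{pmatrix}W&\eps WY^*\\ \eps YW&1\end{pmatrix}
\]
lies between $1-\eps$ and $1+\eps$ times ${\rm diag}(W,1)$. It is therefore a
weight, and its spaces $\cM(S)$ and $\cL(S)$ consist of all $(X,x)$, where $X$
is in the corresponding space for $W$ and $x\in L^2$ has spectrum in $S$. The
squared norm of $(X,1+x)$ equals
\[
  1+\|X\|^2+\|x\|_2^2+2\eps\,{\rm Re}\langle X,Y+xY\rangle
  \ \ge\ 1+(1-\eps^2)\|X\|^2-2\eps|\langle X,Y\rangle| .
\]
For $X\in\cM(S)$ this is at least $1-\eps^2m^2/(1-\eps^2)$. If $x=0$ and $X$
is the projection of $-\eps Y$ onto $\cL(S)$, the squared norm is
$1-\eps^2l^2$. For small $\eps$ this is smaller, so (\ref{dual}) fails for
$W_\eps$.
\end{proof}

We call $S\subseteq\Gr$ \emph{stratified} if there are subgroups
$H_1\subseteq\dots\subseteq H_m$, an order on $H_m$, and cosets
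$C_j=a_j+H_j$ covering $\Gr$, such that the indicator of $S$ is
non-decreasing on each stratum
$C_j'=C_j\setminus(C_1\cup\dots\cup C_{j-1})$. This means that
\[
   x\in C_j'\cap S,\quad y\in C_j'\setminus S
   \quad\Longrightarrow\quad x-y>0 .
\]
The subgroups need not be distinct. In $\Z^d$ all half-spaces, rational or
not, are stratified. So are all finite unions of cosets of one subgroup, and
all finite modifications of stratified sets.

\begin{theorem}\label{strat}
Every stratified set is exact.
\end{theorem}

The case of a single stratum belongs to classical Hardy space theory. It rests
on the first part of the following lemma, which is a form of Smirnov's
theorem.

\begin{lemma}\label{smirnov}
Let $K$ be an ordered subgroup of $\Gr$, and let $a\in\Ho^{1/2}$.
\begin{itemize}
\item[(i)] If $a\in L^1$, then $a\in\Ho^1$. In particular, $\int a\dl=0$.
\item[(ii)] If $H\subseteq K$ is a subgroup and $E_H|a|\in L^{1/2}$, then
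$E_Ha\in\Ho^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For an $H^\perp$-invariant function $0\le M\in L^{1/2}$ and $t>0$, let
$\phi_t$ be the outer function with spectrum in $H$ and modulus
$\min(1,t/M)$. Then $\|1-\phi_t\|_2^2\le2-2\int\phi_t\dl\to0$ as
$t\to\infty$.

(i) Choose polynomials $p_n\in\Ho^1$ with $\sum_n\int|p_n-a|^{1/2}\dl<\infty$.
Take $H=K$ and $M=\sup_n|p_n|$. Then $\phi_tp_n\to\phi_ta$ boundedly a.e., so
$\phi_ta\in\Ho^1$. Moreover, $\phi_ta\to a$ in $L^1$.

(ii) Take $M=E_H|a|$. Then $\phi_ta\in\Ho^{1/2}$ and $\|\phi_ta\|_1\le t$. By
(i), $\phi_tE_Ha=E_H(\phi_ta)\in\Ho^1$. These functions tend to $E_Ha$ in
$L^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strat}]
Put $K=H_m$ and $E_j=E_{H_j}$. The operator
$f\mapsto e_{a_j}E_j(e_{-a_j}f)$ on $L^1$ restricts the Fourier transform to
$C_j$. So a scalar $S$-pair $(f,g)$ splits as $f=\sum f_j$, $g=\sum g_j$, with
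$f_j,g_j\in L^1$ having spectrum in $C_j'$. By (\ref{prod}),
$f_j\bar g_j\in\Ho^{1/2}$. If $l<j$, then $e_{-a_l}f_l$ is
$H_l^\perp$-invariant, and the spectrum of $g_j$ misses $C_l$. Hence
\[
  E_l|f_l\bar g_j|=|f_l|\,E_l|g_j|\in L^{1/2},\qquad E_l(f_l\bar g_j)=0,
\]
and likewise for $f_j\bar g_l$. Summing over the components, we see that for
every $S$-pair the function $h=FG^*$ has the form
\begin{equation}\label{dec}
  h=a+b_1+\dots+b_n,\qquad a\in\Ho^{1/2},\quad
  E_l|b_l|\in L^{1/2},\quad E_lb_l=0,
\end{equation}
with $n\le m$.

We show by induction on $n$ that an integrable function of this form has
integral zero. For $n=0$ this is Lemma \ref{smirnov}(i). Let $n\ge1$. For
$l\le n$ we have $E_lE_n=E_l$, so Jensen's inequality gives
\[
   \int(E_n|b_l|)^{1/2}\dl\le\int(E_l|b_l|)^{1/2}\dl<\infty .
\]
Since $h\in L^1$, it follows that $E_n|a|\in L^{1/2}$. By Lemma
\ref{smirnov}(ii), $E_na\in\Ho^{1/2}$. Also $E_l|E_nb_l|\le E_l|b_l|$, and
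$E_lE_nb_l=0$ by Fubini's theorem. Thus $E_nh=E_na+\sum_{l<n}E_nb_l$ has the
form (\ref{dec}) with $n-1$ in place of $n$, and it has the same integral as
$h$. Theorem \ref{crit} completes the proof.
\end{proof}

We turn to necessary conditions. Let $X(S)$ be the closure of the set of
translates of $S$ in the compact space $\{0,1\}^\Gr$. Thus $T\in X(S)$ if and
only if on every finite set $T$ agrees with some translate of $S$. The next
theorem says that all these sets inherit exactness, and that they do so
jointly.

\begin{theorem}\label{limit}
Let $S$ be exact and $T_1,\dots,T_q\in X(S)$. Let $(f_i,g_i)$ be a scalar
$T_i$-pair for each $i$. If $h=\sum_if_i\bar g_i$ is integrable, then
$\int h\dl=0$.
\end{theorem}

For the proof we need a way to merge infinitely many pairs into one.

\begin{lemma}\label{series}
Let $S$ be exact, and let $(U_k,V_k)$ be a sequence of $S$-pairs of
polynomials with values in a fixed ${\mathbb C}^q$. Put
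\[
  \eps_k=\|U_k\|_1+\|V_k\|_1,\qquad
  M_k=1+\sum_{l\le k-2}(\|U_l\|_\infty+\|V_l\|_\infty),
\]
and assume that $\sum_k\eps_kM_k<\infty$. Then $h=\sum_kU_kV_k^*$ converges
a.e. If $h\in L^1$, then $\int h\dl=0$.
\end{lemma}

\begin{proof}
Let $U=(\sum_{k\ \rm even}U_k,\ \sum_{k\ \rm odd}U_k)$, and define $V$ in the
same way. These series converge absolutely, both a.e.\ and in $L^1$. So
$(U,V)$ is an $S$-pair and $UV^*=h+r$, where $r$ is the sum of the
$U_kV_l^*$ over all $k\ne l$ of equal parity. These terms have integral zero,
and the sum of their $L^1$-norms is at most $\sum\eps_kM_k$. Hence $r\in L^1$
and $\int r\dl=0$. Now apply Theorem \ref{crit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Put $F=(f_i)$ and $G=(g_i)$. We may assume that $\|F\|_1,\|G\|_1\le1$. Let
$\delta_0=1$ and $F_0=G_0=0$. For $k=1,2,\dots$ we choose first a number
$\delta_k\in(0,\delta_{k-1}]$, and then polynomials $F_k,G_k$ whose $i$-th
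components form a $T_i$-pair for each $i$ and which satisfy
$\|F-F_k\|_1,\|G-G_k\|_1\le\delta_k^2$. For $k\ge0$ set
\[
  U_k=\bigl(\delta_k^{-1}(F_{k+1}-F_k),\ \delta_kF_k\bigr),\quad
  V_k=\bigl(\delta_kG_{k+1},\ \delta_k^{-1}(G_{k+1}-G_k)\bigr).
\]
Then $U_kV_k^*=F_{k+1}G_{k+1}^*-F_kG_k^*$ and $\eps_k\le8\delta_k$. The number
$M_k$ depends only on the choices with index less than $k$. So we can require
$\delta_k\le2^{-k}/M_k$. Then $\sum\eps_kM_k<\infty$, and
$\sum U_kV_k^*=h$ a.e.

Corresponding components of $U_k$ and $V_k$ form a $T_i$-pair for some $i$,
and their spectra are finite. Multiplying both by a suitable common character
turns them into an $S$-pair. This changes neither $U_kV_k^*$ nor any of the
norms, so Lemma \ref{series} applies.
\end{proof}

Let $S\subseteq\Z^d$. We call $v\in\Z^d\setminus\{0\}$ a \emph{step direction}
of $S$ if there are $T\in X(S)$ and $k\in\N$ with
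\[
   nkv\in T,\qquad -nkv\notin T,\qquad n\in\N .
\]
For linearly independent $u,v\in\Z^d$ we write $u\rhd v$ if there are
$T\in X(S)$ and $k\in\N$ such that $T$ meets the group $\Z ku+\Z kv$ either in
$\Z ku$ or in the complement of $\Z ku$. In both definitions $k$ can be
replaced by any of its positive multiples. We say that $S$ has \emph{opposite
steps} if $v$ and $-v$ are step directions for some $v$. We say that $S$ has
\emph{crossing lines} if $u\rhd v$ and $v\rhd u$ for some $u,v$.

\begin{corollary}\label{obst}
An exact subset of $\Z^d$ has neither opposite steps nor crossing lines.
\end{corollary}

\begin{proof}
We insert two classical examples into Theorem \ref{limit}. In both cases we
may assume that $k=1$.

Let $T,T'\in X(S)$ belong to the step directions $v$ and $-v$. Put $z=e_v$ and
$f=z(1-z)^{-1/2}$. This function is integrable and has spectrum in $\N v$. So
$(f,\bar f)$ is a $T$-pair and $(\bar f,f)$ is a $T'$-pair. From
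$(1-z)^{-1}+(1-\bar z)^{-1}=1$ we get $f^2+\bar f^2=-1-z-\bar z$, which has
integral $-1$. This contradicts Theorem \ref{limit}.

Now let $T,T'$ belong to $u\rhd v$ and $v\rhd u$. Write
$e_u={\rm e}^{2\pi ix}$ and $e_v={\rm e}^{2\pi iy}$, so that $(x,y)$ is
uniformly distributed on $(0,1)^2$. The usual counterexample to Fubini's
theorem leads to
\[
   h(x,y)=\frac{x^2-y^2}{(x^2+y^2)^2}-\frac1{1+x^2},
\]
for which $\int_0^1h\,dy=0$ and $\int_0^1|h|\,dy\le1+\pi/(2x)$. The real
functions $x^{-1/2}$ and $x^{1/2}h$ are integrable, with spectra in $\Z u$ and
in $(\Z u+\Z v)\setminus\Z u$. In one order or the other they form a $T$-pair
with product $h(x,y)$. In the same way $h(y,x)$ is the product of a $T'$-pair.
But $h(x,y)+h(y,x)$ is bounded and has integral $-\pi/2$.
\end{proof}

\section{{\bf Semilinear observation sets}}

A subset of $\Z^d$ is \emph{semilinear} if it is a finite Boolean combination
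of cosets of subgroups of finite index and of sets $\{x:\ell(x)\ge c\}$, where
$\ell$ is a linear form with rational coefficients. By a theorem of
{\sc S.~Ginsburg} and {\sc E.~H.~Spanier} \cite{GS}, applied in each orthant,
these are precisely the finite unions of sets
\begin{equation}\label{lin}
   a+\N_0w_1+\dots+\N_0w_s,\qquad a,w_1,\dots,w_s\in\Z^d,\quad s\ge0 .
\end{equation}

\begin{theorem}\label{main}
For a semilinear set $S\subseteq\Z^d$ the following conditions are equivalent.
\begin{itemize}
\item[(i)] $S$ is exact.
\item[(ii)] $S$ has neither opposite steps nor crossing lines.
\item[(iii)] $S$ is stratified.
\end{itemize}
If $0\notin S$, they hold if and only if {\rm(\ref{dual})} is true for all $q$
and all weights $W$.
\end{theorem}

After Section three it remains to derive (iii) from (ii). We fix a semilinear
set $S$ satisfying (ii). A \emph{trace} on a subgroup $\Lambda\subseteq\Z^d$
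is a semilinear set of the form $T\cap\Lambda$ with $T\in X(S)$. If $A$ is a
trace on $\Lambda$, $a\in\Lambda$, and $\Lambda'\subseteq\Lambda$ is a
subgroup, then $(A-a)\cap\Lambda'$ is a trace on $\Lambda'$. For a finite,
possibly empty, list $L$ of linear forms on $\Q^d$ we write $v>_L0$ if some
form of $L$ does not vanish at $v$ and the first such form is positive there.
The list is \emph{admissible on $\Lambda$} if every $v\in\Lambda$ with
$v>_L0$ is a step direction of $S$.

\begin{lemma}\label{key}
Let finitely many traces $A_i$ on a subgroup $\Lambda\ne\{0\}$ be given. Then
there are $k\in\N$, a subgroup $H\subseteq\Lambda$ of smaller rank, a finite
union $D\subseteq\Lambda$ of cosets of $H$, and a list $L$ admissible on
$\Lambda$, such that for all $i$ and all $x,y\in\Lambda\setminus D$
\begin{equation}\label{mono}
   x\in A_i,\quad y\notin A_i,\quad x-y\in k\Lambda
   \quad\Longrightarrow\quad x-y>_L0 .
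\end{equation}
\end{lemma}

\begin{proof}
We use induction on the rank. For any $m\in\N$ it suffices to prove the lemma
for the traces $(A_i-a)\cap m\Lambda$, where $a$ runs through representatives
of $\Lambda/m\Lambda$. So we may assume that each $A_i$ is the intersection of
$\Lambda$ with a Boolean combination of half-spaces.

\emph{Step 1: the main parts.} Let $\ell_1,\dots,\ell_p$ be non-zero, pairwise
non-proportional forms on $\Q\Lambda$ which define these half-spaces. Their
kernels divide $\Q\Lambda$ into open chambers. For a suitable $c>0$, the
indicator of $A_i$ is constant on the points of $\Lambda$ in a given chamber
at which all $|\ell_j|$ exceed $c$. Call this constant the value of $A_i$ on
the chamber.

Suppose that $A_i$ has different values on two chambers with a common wall in
$\ker\ell_j$. Let $\ell=\pm\ell_j$ be positive on the chamber with value $1$.
Take $w\in\Lambda$ in the relative interior of the wall. Every limit point of
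the sets $A_i-nw$, $n\to\infty$, contains $\Lambda\cap\{\ell>c\}$ and misses
$\{\ell<-c\}$. By compactness it has the form $T\cap\Lambda$ with $T\in X(S)$.
So each $v\in\Lambda$ with $\ell(v)>0$ is a step direction. As there are no
opposite steps, all forms $\ell$ obtained in this way, for all $i$, are
positive multiples of one another. If there is such a form, we normalize it by
$\ell(\Lambda)=\Z$.

Two chambers can be joined by successively crossing walls, and this can be
done without crossing $\ker\ell$ if they lie on the same side of it. Hence
there are sets
$B_i\in\{\emptyset,\ \Lambda,\ \Lambda\cap\{\ell>0\}\}$ such that the
symmetric difference $A_i\triangle B_i$ lies in finitely many affine
hyperplanes of $\Q\Lambda$.

\emph{Step 2: the remainders.} Write $A_i\triangle B_i$ as a finite union of
sets (\ref{lin}). Call the rational span of $w_1,\dots,w_s$ the direction of
such a set. It is a proper subspace of $\Q\Lambda$. Call a direction $Y$
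\emph{special} if it is maximal among the directions for this $i$ and if, in
case $B_i$ is a half-space, $Y\not\subseteq\ker\ell$.

Let (\ref{lin}) have a special direction $Y$. Choose $w=\sum c_jw_j$ with
$c_j\in\N$ outside all directions $Y'\ne Y$ for this $i$, and with
$\ell(w)\ne0$ if $B_i$ is a half-space. This is possible because only finitely
many proper subspaces of $Y$ have to be avoided. Translate by $-a-nw$ and let
$n\to\infty$. The translates of $B_i$ tend to $\emptyset$ or to $\Lambda$, and
those of the sets with direction $Y'\ne Y$ tend to $\emptyset$. So a limit
point of $A_i-a-nw$ differs from $\emptyset$ or $\Lambda$ by a set which
contains $\sum\Z w_j$ and lies in finitely many cosets of $\Lambda\cap Y$.
Choose $k_1\in\N$ such that $k_1(\Lambda\cap Y)\subseteq\sum\Z w_j$ and such
that $k_1\Lambda$ meets none of these cosets except $\Lambda\cap Y$. Then
\begin{equation}\label{sub}
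  Y\cap k_1\Lambda\quad\mbox{or}\quad k_1\Lambda\setminus Y
  \quad\mbox{is a trace on }k_1\Lambda .
\end{equation}
Therefore $u\rhd v$ whenever $0\ne u\in\Lambda\cap Y$ and
$v\in\Lambda\setminus Y$. As there are no crossing lines, the special
directions, for all $i$ together, are nested.

From now on let $Y$ be the largest special direction. If there is none, put
$Y=\{0\}$ and $k_1=1$. Every direction is contained in a maximal one. Hence
there are a finite union $D_1$ of cosets of $\Lambda\cap Y$ and a number
$c'\ge0$ such that
\begin{equation}\label{rem}
  A_i\triangle B_i\subseteq
  \begin{cases}
    D_1\cup\{|\ell|\le c'\}&\mbox{if $B_i$ is a half-space},\\
    D_1&\mbox{otherwise}.
  \end{cases}
\end{equation}

\emph{Step 3: the boundary layer.} If no $B_i$ is a half-space, we take $k=1$,
$H=\Lambda\cap Y$, $D=D_1$ and the empty list. Otherwise let
$K=\Lambda\cap\ker\ell$ and $\Sigma=\Lambda\cap\{|\ell|\le c'\}$, and extend
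$\ell$ to $\Q^d$. If $K\subseteq Y$, we take $k=1$, $H=\Lambda\cap Y$,
$D=(D_1\cup\Sigma)+H$ and $L=(\ell)$. These two cases cover rank one.

Let $K\not\subseteq Y$. The set $\Sigma$ is a finite union of cosets $a+k_1K$.
Apply the induction hypothesis on $k_1K$ to the traces $(A_i-a)\cap k_1K$ and,
if $Y\ne\{0\}$, to the intersection of the trace (\ref{sub}) with $k_1K$ as
well. We obtain $k',H',D',L'$.

We claim that $Y\cap K\subseteq\Q H'$. If not, there is a point
$x\in(Y\cap k_1K)\setminus D'$. Choose $v\in k'k_1K$ outside $Y\cup\Q H'$, and
replace it by a multiple so large that $x\pm v\notin D'$. Since $x\in Y$ and
$x\pm v\notin Y$, the implication (\ref{mono}) for the additional trace gives
both $v>_{L'}0$ and $-v>_{L'}0$. This is impossible, and the claim follows. So
$H=\Lambda\cap(Y+\Q H')$ satisfies
\[
   \rank H\le\rank H'+1\le\rank K<\rank\Lambda .
\]

Let $D$ be a finite union of cosets of $H$ containing $D_1$ and the sets
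$a+D'$. Let $k>2c'$ be a multiple of $k'k_1$, and let $L=(\ell,L')$. This list
is admissible on $\Lambda$. Suppose that $x,y\notin D$ satisfy the hypotheses
of (\ref{mono}). By (\ref{rem}), $B_i$ is a half-space, $\ell(x)\ge-c'$ and
$\ell(y)\le c'$. Since $k$ divides $\ell(x-y)$, we get $\ell(x-y)\ge0$. If
equality holds, then $x,y\in\Sigma$ and $x-y\in kK$. In that case $x$ and $y$
lie in one coset $a+k_1K$ and outside $a+D'$, so $x-y>_{L'}0$. In either case
$x-y>_L0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{strat} gives (iii)$\Rightarrow$(i), Corollary \ref{obst} gives
(i)$\Rightarrow$(ii), and the last assertion follows from Theorem \ref{crit}.

Assume (ii), and put $D_0=\Lambda_0=\Z^d$. Suppose that $D_j$ is a union of
finitely many distinct cosets $a+\Lambda_j$, where $\Lambda_j\ne\{0\}$. Lemma
\ref{key}, applied to the traces $(S-a)\cap\Lambda_j$, yields a number $k_j$,
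a subgroup $\Lambda_{j+1}$, a set $D$ and a list $L_j$. Let
$D_{j+1}\subseteq D_j$ be the union of the sets $a+D$. After $r\le d$ steps we
reach $\Lambda_r=\{0\}$.

Let $k$ be a common multiple of the $k_j$. List all cosets of $k\Lambda_j$
contained in $D_j$, first for $j=r$, then for $j=r-1$, and so on down to
$j=0$. These finitely many cosets cover $\Z^d$, and their subgroups increase.
The strata are single points for $j=r$, and they have the form
$(b+k\Lambda_j)\setminus D_{j+1}$ for $j<r$. Order $\Z^d$ by $>_L$, where $L$
consists of $L_0,\dots,L_{r-1}$, followed by the coordinate forms.

Let $x\in S$ and $y\notin S$ lie in one stratum of level $j$, and put $v=x-y$.
By (\ref{mono}) we have $v>_{L_j}0$, so $v$ is a step direction, and $-v$ is
not. For $i<j$ we have $v\in\Lambda_i$, so the admissibility of $L_i$ excludes
$-v>_{L_i}0$. Therefore $v>_L0$, and $S$ is stratified.
\end{proof}

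\begin{remark}\label{cross}
The upper half-plane of $\Z^2$ remains exact if one attaches a lattice ray
pointing into the open lower half-plane. It does not if one attaches two such
rays which are not parallel.

It matters in Theorem \ref{main} that $q$ is arbitrary. The union $S$ of the
two coordinate axes of $\Z^2$ has crossing lines, so it is not exact.
Nevertheless $\cM(S)=\cL(S)$ for every scalar weight. Indeed, $\cL(S)$ is
spanned by real functions $f=a(x)-b(y)$. Truncating $a$ and $b$ at $\pm n$
gives bounded functions $f_n\to f$ with spectrum in $S$ and $|f_n|\le|f|$.
Their Fej\'er means show that $f_n\in\cM(S)$.
\end{remark}

\section{{\bf Some applications to stationary sequences}}

Let $\Gr=\Z$ and $e_n(t)={\rm e}^{2\pi int}$, $t\in\T$. For irrational
$\alpha$ let ${\mathcal B}_\alpha$ be the Boolean algebra generated by the
residue classes and by the sets $\{n:n\alpha\in J\}$, where $J\subseteq\T$ is
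an arc. It contains all periodic sets and, if $0<\alpha<1$, the Beatty sets
$\{\lfloor k/\alpha+\beta\rfloor:k\in\Z\}$, $\beta\in\R$.

\begin{theorem}\label{beatty}
Let $\alpha$ be irrational and $A,B\in{\mathcal B}_\alpha$. Let $S$ differ
from $(A\cap\N)\cup(B\cap(-\N))$ by a finite set. Then $S$ is exact if and
only if $A\setminus B$ or $B\setminus A$ is finite.
\end{theorem}

Thus one-sided and two-sided Beatty sets are exact. The set of all even
positive and all odd negative integers is not.

The \emph{entropy} of $S\subseteq\Z$ is $\lim n^{-1}\log p(n)$, where $p(n)$
is the number of distinct sets $(S-a)\cap\{1,\dots,n\}$, $a\in\Z$.

\begin{theorem}\label{entropy}
Every exact subset of $\Z$ has entropy zero.
\end{theorem}

Both theorems need a variant of opposite steps in which the direction varies.
Its proof uses a generalized Riesz product.

\begin{lemma}\label{cubes}
Let $S\subseteq\Z$, and let $\cF$ be a class of finite symmetric subsets of
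$\Z$ with $\{0\}\in\cF$. Assume the following for every $Q\in\cF$.
\begin{itemize}
\item[(a)] For each $N\in\N$ there are arbitrarily large $v\in\N$ with
$Q+\{-N,\dots,N\}v\in\cF$.
\item[(b)] There are $a,b\in\Z$ such that $a+n,\,b-n\in S$ and
$a-n,\,b+n\notin S$ for all $n\in Q\cap\N$.
\end{itemize}
Then $S$ is not exact.
\end{lemma}

\begin{proof}
For $k\in\N$ and $|z|=1$ put $N_k=2^{10^k}$,
\[
  D_k(z)=N_k^{-1/2}\sum_{j=0}^{N_k-1}z^j,\qquad
  P_k(z)=\sum_{j=1}^{N_k-1}(1-j/N_k)z^j .
\]
Then $|D_k|^2=1+P_k+\overline{P_k}$. The logarithmic bound for Dirichlet
kernels gives $\|D_k\|_1\le C10^kN_k^{-1/2}$ and $\|P_k\|_1\le C10^k$.

Start with $Q_0=\{0\}$ and $R_0=1$. Choose successively $v_k>\max Q_{k-1}$
such that $Q_k=Q_{k-1}+\{-2N_k,\dots,2N_k\}v_k\in\cF$, and set
\[
  R_k=R_{k-1}D_k(e_{2v_k}),\quad
  u_k=R_{k-1}e_{-v_k}P_k(e_{2v_k}),\quad
  w_k=\overline{R_{k-1}}\,e_{v_k}.
\]
The spectrum of $R_k$ lies in $Q_k$, and those of $u_k$ and $w_k$ lie in
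$Q_k\cap\N$. With $a,b$ as in (b) for $Q_k$, the polynomials
$U_k=(e_au_k,e_b\bar u_k)$ and $V_k=(e_a\bar w_k,e_bw_k)$ form an $S$-pair,
and
\[
   U_kV_k^*=u_kw_k+\bar u_k\bar w_k=|R_k|^2-|R_{k-1}|^2 .
\]
In particular, $\|R_k\|_1\le\|R_k\|_2=1$. By Fej\'er's lemma we can take $v_k$
so large that $\|R_k\|_1\le2\|D_k\|_1$ and
$\|u_k\|_1\le2\|R_{k-1}\|_1\|P_k\|_1$. Moreover,
$|u_l|,|w_l|\le N_1\cdots N_l\le N_l^2$. In the notation of Lemma \ref{series}
we obtain, for $k\ge3$,
\[
  \eps_k\le C'100^kN_{k-1}^{-1/2}=C'100^kN_{k-2}^{-5},\qquad
  M_k\le4kN_{k-2}^2 .
\]
So $\sum\eps_kM_k<\infty$. Since $\sum\|R_k\|_1<\infty$, we have $R_k\to0$
a.e., and hence $\sum U_kV_k^*=-1$ a.e. By Lemma \ref{series}, $S$ is not
exact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{beatty}]
There are $m\in\N$ and a finite set $\Xi\subseteq\T$ such that the indicators
of $A$ and $B$ are constant on each \emph{cell}
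$\{n\in r+m\Z:n\alpha\in J\}$, where $J$ is a component of $\T\setminus\Xi$.
Enlarge $\Xi$ so that neither $0$ nor any of the finitely many exceptional
integers lies in a cell. All cells are infinite.

Suppose that $A\setminus B$ and $B\setminus A$ are infinite. Then each of them
contains a cell. Take points $a$ and $b$, respectively, in these cells, and
put $Q_\eta=\{n\in m\Z:\dist(n\alpha,\Z)<\eta\}$. For small $\eta>0$ the sets
$a+Q_\eta$ and $b+Q_\eta$ stay in these cells, and $|n|>|a|+|b|$ for all
$n\in Q_\eta\setminus\{0\}$. The class of all finite symmetric subsets of
$Q_\eta$ then satisfies the assumptions of Lemma \ref{cubes}. So $S$ is not
exact.

For the converse we may assume, after a reflection, that $B\setminus A$ is
finite. Then the indicator of $S$ is non-decreasing on every cell. Let $(F,G)$
be an $S$-pair with $h=FG^*\in L^1$. The finite average $E_{m\Z}h$ equals
$\sum_rF^{(r)}G^{(r)*}$, where $F^{(r)}$ and $G^{(r)}$ are the parts of $F$
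and $G$ with spectrum in $r+m\Z$. It has the same integral as $h$. After
increasing $q$, we may therefore assume that corresponding components of $F$
and $G$ have their spectra in a common residue class modulo $m$.

Fix a real $\psi\in C^\infty(\R)$ supported in $[-1,1]$ with $\int\psi^2=1$.
For $N>2$ let $\psi_N$ be the $1$-periodic function equal to $\psi(Ns)$ for
$|s|\le1/2$. Its Fourier coefficients $c_k=N^{-1}\hat\psi(k/N)$ satisfy
$N\sum|c_k|^2=1$ and $\sum|c_k|\le C$, with $C$ independent of $N$. For
$\theta\in\T$ put
\[
   F_\theta(t)=\sum_{k\in\Z}c_k{\rm e}^{-2\pi ik\theta}F(t+k\alpha),
\]
and define $G_\theta$ in the same way. The $n$-th Fourier coefficient of
$F_\theta$ is $\psi_N(n\alpha-\theta)\hat F(n)$. For a.e.\ $t$ the value
$F_\theta(t)$ is continuous in $\theta$, and
\begin{equation}\label{max}
   \bigl\|\sup_\theta|F_\theta|\bigr\|_1\le C\|F\|_1 .
\end{equation}
Parseval's formula in the variable $\theta$ gives, for a.e.\ $t$,
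\begin{equation}\label{hN}
  h_N(t):=N\int_\T F_\theta(t)G_\theta(t)^*\,d\theta
  =N\sum_k|c_k|^2h(t+k\alpha).
\end{equation}
The map $h\mapsto h_N$ defined by the last sum is a contraction of $L^1$. It
multiplies $e_n$ by $N\int_\T\psi_N(s+n\alpha)\psi_N(s)\,ds$. This factor is
$1$ for $n=0$, and for fixed $n\ne0$ it vanishes when $N$ is large. Hence
$h_N\to\int h\dl$ in $L^1$.

Let $a_N$ be the contribution to (\ref{hN}) of those $\theta$ with
$\dist(\theta,\Xi)>1/N$. For such $\theta$, corresponding components of
$F_\theta$ and $G_\theta$ have their spectra in a common cell. So
$F_\theta G_\theta^*\in\Ho^{1/2}$ by (\ref{prod}). By (\ref{max}) and
dominated convergence, the Riemann sums for $a_N$ converge in $L^{1/2}$. Thus
$a_N\in\Ho^{1/2}$. Furthermore,
\[
  |h_N-a_N|\le2\sum_{\xi\in\Xi}(M_{\xi,N}F)(M_{\xi,N}G),\qquad
  M_{\xi,N}F=\sup_{\dist(\theta,\xi)\le1/N}|F_\theta| .
\]
Fix $\xi\in\Xi$. At most one integer $n$ satisfies $n\alpha=\xi$ in $\T$. So
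one of the two functions, say $F$, has no such integer in its spectrum. If $P$
is a polynomial whose spectrum lies in that of $F$, then $M_{\xi,N}P=0$ for
large $N$. By (\ref{max}) it follows that $\|M_{\xi,N}F\|_1\to0$, while
$\|M_{\xi,N}G\|_1$ stays bounded. Hence $h_N-a_N\to0$ in $L^{1/2}$. So the
constant $\int h\dl$ belongs to $\Ho^{1/2}$, and it is zero by Lemma
\ref{smirnov}(i). By Theorem \ref{crit}, $S$ is exact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
We use two known theorems. Call a set of integers large if it has positive
upper Banach density. First, if $S$ has positive entropy, there is a large set
$Z$ such that every subset of $Z$ has the form $T\cap Z$ with $T\in X(S)$, see
{\sc B.~Weiss} \cite[Ch.~8]{We}. Second, if $A$ is large and $N\in\N$, then
$\bigcap_{|j|\le N}(A-jv)$ is large for infinitely many $v\in\N$. This is
{\sc H.~Furstenberg}'s form of Szemer\'edi's theorem \cite{F}.

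Suppose that $S$ has positive entropy. Let $\cF$ consist of the finite
symmetric sets $Q$ for which $\{c:c+Q\subseteq Z\}$ is large. Then
$\{0\}\in\cF$. The second theorem gives condition (a) of Lemma \ref{cubes}.
The first shows that every subset of a set $Q\in\cF$ is cut out by a translate
of $S$, which gives (b). So $S$ is not exact.
\end{proof}

\section{{\bf The quarter-plane prediction problem}}

Corollary \ref{obst} also settles the case of large convex sets, which need
not be semilinear.

\begin{corollary}\label{convex}
Let $C\subseteq\R^d$ be a closed convex set containing balls of arbitrarily
large radius. Then $C\cap\Z^d$ is exact if and only if $C$ is a half-space or
$C=\R^d$.
\end{corollary}

\begin{proof}
In these two cases $C\cap\Z^d$ is stratified. Otherwise there are real linear
forms $\ell_1,\ell_2\ne0$, bounded below on $C$, which are not positive
multiples of each other. Choose $v\in\Z^d$ with $\ell_1(v)>0>\ell_2(v)$. The
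progressions $a+\Z v$, $a\in\Z^d$, meet $C$ in finite blocks of consecutive
terms, and these blocks can be arbitrarily long. Translate their first terms,
and then their last terms, to the origin and pass to limit points. This shows
that $v$ and $-v$ are step directions.
\end{proof}

In view of Remark \ref{cross}, one might still hope for (\ref{dual}) in the
scalar case. For the quarter-plane even a weakened form of it is false.

\begin{theorem}\label{quarter}
Let $\Gr=\Z^2$ and $\N^2\subseteq S\subseteq\N_0^2\setminus\{0\}$. Then
$\Delta_S(w)\,\Delta_{S^c}(w^{-1})$ is unbounded as $w$ ranges over the scalar
weights.
\end{theorem}

\begin{proof}
We change two functions alternately, in the manner of the zigzag martingales
of {\sc D.~L.~Burkholder} \cite{B}. Fix $0<\eta<1$. For continuous $f,g$ on
$\T^2$ let $\Omega(f,g)$ be the open set $\{|f|>\eta,\ g\ne0\}$. Starting from
$f_0=g_0=1$, we construct continuous functions $f_k,g_k$ such that, with
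$\Omega_k=\Omega(f_k,g_k)$,
\begin{itemize}
\item[(a)] $\lambda(\Omega_k)\le2^{-k}$ and
$\int_{\Omega_k}|g_k|\dl\le2^{-k}$;
\item[(b)] $\|f_{k+1}-f_k\|_1\le2^{-k}$ and
$\|g_{k+1}-g_k\|_1\le3\cdot2^{-k}$;
\item[(c)] $f_{k+1}-f_k$ and $g_{k+1}-g_k$ are uniformly within
$2^{-k-1}\eta$ of polynomials with spectra in $S$ and $S^c$, respectively.
\end{itemize}

Let $f_k,g_k$ satisfy (a). By Runge's theorem there is an algebraic polynomial
$A$ with $A(0)=1$ such that $|A|\,\|f_k\|_\infty\le\eta$ on the unit circle
outside an arc $J$ of measure $1/10$. Choose $\eps>0$ with
$2\eps(1+\|f_k\|_\infty\|A-1\|_\infty)\le2^{-k-1}$. Let $B\ge0$ be a
continuous function on the circle with mean $1$ which vanishes outside an arc
of measure $\eps$. Let $0\le\chi\le1$ be continuous and supported in
$\Omega_k$, with $\lambda(\Omega_k\cap\{\chi<1\})\le\eps$. Put
\[
   g_{k+1}=g_k+\chi g_k\,\bigl(B(e_{(n,-n)})-1\bigr).
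\]
For large $n$ this function satisfies (b), by Fej\'er's lemma. It also
satisfies (c). To see this, approximate $\chi g_k$ and $B-1$ uniformly by
polynomials, the second of mean zero. For large $n$ every frequency of the
resulting product has a negative coordinate. The set
$\Omega'=\Omega(f_k,g_{k+1})$ lies in $\Omega_k$ and has measure at most
$2\eps$, and $\int_{\Omega'}|g_{k+1}|\dl\le4\cdot2^{-k}$.

Next let $0\le\chi'\le1$ be continuous and supported in $\Omega'$, such that
the integral of $|g_{k+1}|$ over $\Omega'\cap\{\chi'<1\}$ is at most
$2^{-k}/20$. Put
\[
   f_{k+1}=f_k+\chi'f_k\,\bigl(A(e_{(n',n')})-1\bigr).
\]
This function satisfies (b) by the choice of $\eps$, and it satisfies (c) for
large $n'$. At each point of $\Omega_{k+1}\subseteq\Omega'$ we have $\chi'<1$
or $e_{(n',n')}\in J$. Since $1/20+4/10<1/2$, Fej\'er's lemma gives (a) for
$k+1$ when $n'$ is large. This completes the construction.

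By (b), the sequences converge a.e.\ and in $L^1$ to functions $f,g$ with
$\|f\|_1\le3$ and $\|g\|_1\le7$. By (a), $|fg|\le\eta|g|$ a.e. By (c), there
are $f',g'$, uniformly within $\eta$ of $f,g$, such that $f'-1$ and $g'-1$
have spectra in $S$ and $S^c$. Then $\|f'\|_1\le4$, $\|g'\|_1\le8$ and
$\|f'g'\|_1\le18\eta$. The function $w=(|g'|+\eta)/(|f'|+\eta)$ is a weight,
and
\[
  \int|f'|^2w\dl\le\int|f'|(|g'|+\eta)\dl\le22\eta,\qquad
  \int|g'|^2w^{-1}\dl\le26\eta .
\]
Now (\ref{FK}) gives $\Delta_S(w)\,\Delta_{S^c}(w^{-1})\ge(26\eta)^{-2}$, and
$\eta$ was arbitrary.
\end{proof}

\renewcommand{\refname}{{\bf References}}
\begin{thebibliography}{99}

\bibitem{B} {\sc D.~L.~Burkholder}, A geometrical characterization of Banach
spaces in which martingale difference sequences are unconditional,
Ann. Probab. {\bf 9} (1981), 997--1011.

\bibitem{C} {\sc R.~Cheng}, On the prediction error for two-parameter
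stationary random fields, Bull. Austral. Math. Soc. {\bf 46} (1992), 167--175.

\bibitem{CMiP} {\sc R.~Cheng, A.~G.~Miamee, M.~Pourahmadi}, Some extremal
problems in $L^p(w)$, Proc. Amer. Math. Soc. {\bf 126} (1998), 2333--2340.

\bibitem{FK} {\sc M.~Frank, L.~Klotz}, A duality method in prediction theory
of multivariate stationary sequences, Math. Nachr. {\bf 244} (2002), 64--77;
arXiv:math/0106056.

\bibitem{F} {\sc H.~Furstenberg}, Ergodic behavior of diagonal measures and a
theorem of Szemer\'edi on arithmetic progressions, J. Analyse Math. {\bf 31}
(1977), 204--256.

\bibitem{GS} {\sc S.~Ginsburg, E.~H.~Spanier}, Semigroups, Presburger
formulas, and languages, Pacific J. Math. {\bf 16} (1966), 285--296.

\bibitem{HL} {\sc H.~Helson, D.~Lowdenslager}, Prediction theory and Fourier
series in several variables, Acta Math. {\bf 99} (1958), 165--202.

\bibitem{KPI} {\sc Y.~Kasahara, M.~Pourahmadi, A.~Inoue}, Applications of a
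finite-dimensional duality principle to some prediction problems,
arXiv:0708.3895.

\bibitem{KM} {\sc L.~Klotz, C.~M\"adler}, Duality results for a general
trigonometric approximation problem, arXiv:1711.07708.

\bibitem{Mi} {\sc A.~G.~Miamee}, On basicity of exponentials in $L^p(d\mu)$
and general prediction problems, Period. Math. Hungar. {\bf 26} (1993),
115--124.

\bibitem{MiP} {\sc A.~G.~Miamee, M.~Pourahmadi}, Best approximations in
$L^p(d\mu)$ and prediction problems of Szeg\H{o}, Kolmogorov, Yaglom, and
Nakazi, J. London Math. Soc. (2) {\bf 38} (1988), 133--145.

\bibitem{N} {\sc T.~Nakazi}, Two problems in prediction theory, Studia Math.
{\bf 78} (1984), 7--14.

\bibitem{R} {\sc W.~Rudin}, Fourier Analysis on Groups, Interscience,
New York, 1962.

\bibitem{U} {\sc K.~Urbanik}, A duality principle for stationary random
sequences, Colloq. Math. {\bf 86} (2000), 153--162.

\bibitem{We} {\sc B.~Weiss}, Single Orbit Dynamics, CBMS Regional Conf. Ser.
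in Math. {\bf 95}, Amer. Math. Soc., Providence, 2000.

\end{thebibliography}

\end{document}
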